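\documentclass[a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hc}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\y}{{\boldsymbol y}}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The full solution is easier to recover than a quantity of interest]{Parametric equations from random snapshots: the full solution is easier to recover than a quantity of interest}
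\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Weighted compressed sensing approximates the solution of an affine parametric operator equation from few random snapshots, even when it is not known which of the $d$ parameters matter. To reach an accuracy $\varepsilon$, however, it searches through $d^{O(\log(1/\varepsilon))}$ polynomials. We show that whether this search can be avoided depends on what is recorded from each solve.

If the snapshots are the Hilbert-valued solutions, a weighted block thresholding algorithm attains the error bounds of weighted $\ell^1$ minimization at a cost that is linear in $d$ and cubic in the number of snapshots. It is even enough to record $O(\log(1/\varepsilon))$ random functionals of each snapshot next to the quantity of interest.

If only the quantity of interest is recorded, exhaustive search is essentially optimal. For a point value of a diffusion problem on an interval, with data accurate to $\varepsilon=1/d$, we prove a running time lower bound $d^{(\log d)^{1-o(1)}}$. It holds for all algorithms under the near-exponential hardness of learning with errors, and unconditionally for statistical query algorithms.
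\end{abstract}

\maketitle

\section{Introduction}

We study the computational cost of recovering the solution of a parametric equation from random samples. Let $u(\y)$ be the element of a Hilbert space $\X$ that solves
\begin{equation}\label{eq:affine}
A(\y)u(\y)=f,\qquad A(\y)=A_0+\sum_{j=1}^d y_jA_j,\qquad \y\in\U=[-1,1]^d .
\end{equation}
The operators are not accessible. We are given independent random points $\y^1,\dots,\y^m$ and the outputs of a solver at these points, accurate to within $\varepsilon$. The task is to approximate either $u$ or a \emph{quantity of interest} (QoI) $Gu$, with $G\in\X'$, to an accuracy comparable to $\varepsilon$. The number $d$ is large and the sizes of the $A_j$ form a compressible sequence, but we do not know which of them are the large ones.

As far as the number of samples is concerned, this problem is well understood. Weighted $\ell^1$ minimization \cite{RW} reaches the rate of best $s$-term polynomial approximation with about $s$ samples, up to logarithmic factors. This was shown for QoIs in \cite{RS}. Bouchot \cite{Bou} and Dexter, Tran and Webster \cite{DTW} carried the approach over to the full solution by means of joint sparsity, and the resulting rates are optimal for classes of holomorphic functions \cite{ADM}. In this theory the two tasks look alike. In particular, \cite[Theorem 4.3]{Bou} shows that they lead to exactly the same restricted isometry condition.

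The running time is a different matter. Without an ordering of the parameters, all of them have to be given the same weight. The search space then has $d^{O(\log s)}$ elements (see the end of \cite[Section 5]{Bou}), and the minimization handles every one. The algorithms of \cite{ABDM} likewise have cost $m^{O(\log m)}$ in infinite dimensions. Smaller search spaces are available for particular smoothness classes \cite{ABG}. Sublinear-time methods \cite{CIV} need specially designed points and more samples, while \cite{APVZ} treats targets that are exactly sparse polynomials. In practice one often grows the search space from the indices already found \cite{GG,JES}. Such adaptive methods are described in \cite[Section 1.3]{ABDM} as lacking theoretical guarantees.

We show that, in terms of running time, the two tasks are far apart. The coefficients of the full solution obey a \emph{saturation inequality}: whichever indices have been found, their neighbors carry a fixed fraction of the remaining error. A QoI need not have this property, and it can hide a hard lattice problem.

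Several ingredients come from elsewhere. Inequalities of saturation type drive the intrusive adaptive Taylor and Galerkin methods of \cite{CCDS,EGSZ}, and the alternation of growth and coarsening goes back to \cite{CDD}. We combine these ideas with iterative hard thresholding \cite{BD,Jo} and approximate projections \cite{HIS}. Random compression of jointly sparse vectors appears in \cite{ME}. In learning theory, related effects are known as the staircase property \cite{ABBBN} and as the benefit of intermediate supervision \cite{WLS}. Our lower bound adapts the reductions to small and sparse secrets of \cite{Mic,GVV}, and uses periodic ridge functions as in \cite{SZB}. For Boolean juntas, see the recent work \cite{Var}. What is new is the polynomial-time recovery guarantee, the hardness of a linear elliptic problem within the standard compressible class, and the resulting separation.

Section~\ref{sec:model} introduces the signal model and proves the saturation inequality. Section~\ref{sec:recovery} describes the algorithm and gives a deterministic guarantee. Section~\ref{sec:practice} applies it to random snapshots, and Section~\ref{sec:lower} contains the lower bounds. Corollary~\ref{cor:rate}, Remark~\ref{rmk:brute} and Theorem~\ref{thm:hard} together give the following statement.

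\begin{theorem}\label{thm:intro}
Fix $p\in(0,1)$. Consider the equations \eqref{eq:affine} for which $\|A_0^{-1}f\|\le1$ and the numbers $\beta_j=\|A_0^{-1}A_j\|$ satisfy $\sum_j\beta_j\le1/2$ and $\sum_j\beta_j^p\le1$. Let $\|G\|\le1$. Let the points be drawn from the Chebyshev measure, and let the data be accurate to $\varepsilon<1/2$.
\begin{enumerate}
\item[(i)] From $m=O\big(\varepsilon^{-2p/(2-p)}\log^5(1/\varepsilon)\log(2d)\big)$ snapshots of $u$ one can compute, with probability $0.99$, an approximation of $u$ with $L^2$ error $O(\varepsilon)$ in $O(dm^3\log(1/\varepsilon))$ operations.
\item[(ii)] The same accuracy for $Gu$ is reached in $O(dm^2\log^2(1/\varepsilon))$ operations if only $G$ and $O(\log(1/\varepsilon))$ Gaussian random functionals are recorded from each snapshot.
\item[(iii)] Suppose that only $G$ is recorded and that $\varepsilon=1/d$. Then time $\exp(O(\log^2d))$ suffices. Unless learning with errors in dimension $n$, with polynomial modulus and inverse polynomial noise, can be solved in time $2^{n^{\vartheta}}$ for some $\vartheta<1$, time $\exp((\log d)^\lambda)$ does not suffice for any $\lambda<2$, whatever the number of samples.
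\end{enumerate}
\end{theorem}

Thus, in the worst case, the efficient way to approximate one scalar output is to keep more of the solution than that output. The algorithm does not use the $\beta_j$ or their order.

\section{Weighted sparsity and saturation}\label{sec:model}

This section fixes the notation and isolates the one property of \eqref{eq:affine} on which the algorithm relies. All Hilbert spaces are real and separable.

\subsection{Signal model}

Let $\eta$ be the product on $\U$ of the measures $\mathrm dy/(\pi\sqrt{1-y^2})$. Let $(T_\nu)_{\nu\in\F}$, $\F=\N_0^d$, be the orthonormal tensorized Chebyshev polynomials. We use the smallest weights allowed in \cite{RW},
\[
\omega_\nu=\|T_\nu\|_\infty=2^{\|\nu\|_0/2},\qquad \omega(S)=\sum_{\nu\in S}\omega_\nu^2\ \ge\ |S| .
\]
For a Hilbert space $\Hc$, we identify $v=\sum_\nu v_\nu T_\nu\in L^2(\U,\eta;\Hc)$ with its sequence of blocks $v_\nu\in\Hc$. We write $v[S]=\sum_{\nu\in S}v_\nu T_\nu$ and
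\[
\|v\|_2^2=\sum_\nu\|v_\nu\|^2,\qquad \|v\|_\infty=\sup_{\y\in\U}\|v(\y)\|,\qquad \|v\|_{p,\omega}^p=\sum_\nu\omega_\nu^{2-p}\|v_\nu\|^p .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:nikolskii}
\|v[S]\|_\infty\le\|v[S]\|_{1,\omega}\le\omega(S)^{1/2}\|v[S]\|_2 .
\end{equation}
We also use the weighted Stechkin bound. For $0<p\le1$ and $s>0$ there is a set $S$ with
\begin{equation}\label{eq:stechkin}
\omega(S)\le s,\qquad \|v[S^c]\|_2\le s^{1/2-1/p}\|v\|_{p,\omega},\qquad \|v[S^c]\|_\infty\le s^{1-1/p}\|v\|_{p,\omega}.
\end{equation}
Its short proof is recalled in Appendix~\ref{app}.

For $\Lambda\subset\F$ and $\ell\in\{1,2\}$, let $\partial_\ell\Lambda$ be the set of $\nu\notin\Lambda$ such that $\|\nu-\nu'\|_1\le\ell$ for some $\nu'\in\Lambda$. Note that $|\Lambda\cup\partial_\ell\Lambda|\le(2d+1)^\ell|\Lambda|$.

\begin{definition}
Let $\kappa\ge1$ and $\rho\ge0$. A function $v$ is \emph{$(\kappa,\ell,\rho)$-saturated} if
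\[
\|v[\Lambda^c]\|_2\le\kappa\big(\|v[\partial_\ell\Lambda]\|_2+\rho\big)\qquad\text{for every finite }\Lambda\subset\F\text{ with }0\in\Lambda .
\]
\end{definition}

The sets $\Lambda$ need not be downward closed or connected. This matters because thresholding destroys both properties.

\subsection{Solutions are saturated}

\begin{assumption}\label{ass}
The operators $A(\y):\X\to\Y'$ in \eqref{eq:affine} are invertible, $f\in\Y'$, and
\[
\mu_-\|x\|_\X\le\|A(\y)x\|_{\Y'}\le\mu_+\|x\|_\X\qquad(x\in\X,\ \y\in\U)
\]
with $\mu_->0$. A number $\kappa\ge\mu_+/\mu_-$ is known. We put $\ell=1$ in the \emph{elliptic case}, in which $\Y=\X$ and $\langle A(\y)x,x\rangle\ge\mu_-\|x\|^2$. Otherwise we put $\ell=2$.
\end{assumption}

\begin{proposition}\label{prop:sat}
Under Assumption~\ref{ass}, the solution $u$ is $(\kappa,\ell,0)$-saturated.
\end{proposition}

\begin{proof}
Let $\mathbf A:L^2(\U;\X)\to L^2(\U;\Y')$ act pointwise by $A(\y)$. By the three-term recurrence, $y_jT_\nu$ is a combination of $T_{\nu\pm e_j}$. Hence $\mathbf A$ enlarges the support of a coefficient sequence by a distance of at most one. Put $w=u[\Lambda^c]$. Since $0\in\Lambda$, the function $\mathbf Aw=f-\mathbf A(u[\Lambda])$ is supported in $\Lambda^+=\Lambda\cup\partial_1\Lambda$.

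In the elliptic case it follows that
\[
\mu_-\|w\|_2^2\le\int_\U\langle\mathbf Aw,w\rangle\,\mathrm d\eta=\sum_{\nu\in\partial_1\Lambda}\langle(\mathbf Aw)_\nu,u_\nu\rangle\le\mu_+\|w\|_2\,\|u[\partial_1\Lambda]\|_2 .
\]
In general, $w-u[\partial_2\Lambda]$ is supported at distance at least three from $\Lambda$, so its image under $\mathbf A$ vanishes on $\Lambda^+$. Therefore $\mathbf Aw=\big(\mathbf A(u[\partial_2\Lambda])\big)[\Lambda^+]$, and $\mu_-\|w\|_2\le\|\mathbf Aw\|_2\le\mu_+\|u[\partial_2\Lambda]\|_2$.
\end{proof}

\subsection{Some examples}\label{sec:examples}

\begin{enumerate}
\item The diffusion equation with an affine coefficient $a_{\min}\le a(x;\y)\le a_{\max}$ is elliptic with $\kappa=a_{\max}/a_{\min}$.
\item Suppose that $\sum_j\beta_j\le\theta<1$, where $\beta_j=\|A_0^{-1}A_j\|$. This follows from the weighted uniform ellipticity assumption of \cite{RS,Bou}. After multiplication by $A_0^{-1}$, which does not change $u$, the equation is elliptic with $\kappa=(1+\theta)/(1-\theta)$.
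\item Saturation does not pass to a QoI. The affine system $u_0=1$, $u_i=\beta y_{j_i}u_{i-1}$ for $1\le i\le k$, with distinct $j_i$, has last component $\beta^ky_{j_1}\cdots y_{j_k}$. This component has a single nonzero coefficient, at distance $k$ from the origin. The other components form a path leading to it.
\end{enumerate}

\section{Recovery guarantees}\label{sec:recovery}

We now recover a saturated function from data $b^1,\dots,b^m\in\Hc$ at arbitrary points $\y^1,\dots,\y^m$. The method is hard thresholding in which the large entries are located by a local search.

Fix $s\ge1$. For a sequence $g$ and a finite set $C\subset\F$, define $\Top(g,C)$ as follows. Discard the $\nu\in C$ with $\omega_\nu^2>s$, and order the others by decreasing $\|g_\nu\|/\omega_\nu$. Take the shortest initial segment of weighted cardinality at least $s$, or the whole list if there is no such segment. Then $\omega(\Top(g,C))\le2s$.

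\medskip
\noindent\textbf{Algorithm.} The parameters are $s,\kappa,\ell$ and a number of iterations $t$. Put $R=\lceil12\kappa^2\rceil$, start from $z=0$, and repeat the following steps $t$ times.
\begin{enumerate}
\item Define the sequence
\[
g_\nu=z_\nu+\frac1m\sum_{i=1}^mT_\nu(\y^i)\big(b^i-z(\y^i)\big).
\]
An entry is computed only when one of the next two steps needs it.
\item Put $\Lambda_0=\{0\}\cup\supp z$ and $\Lambda_{k+1}=\Lambda_k\cup\Top(g,\partial_\ell\Lambda_k)$ for $0\le k<R$.
\item Replace $z$ by $z^+=g[\Top(g,\Lambda_R)]$.
\end{enumerate}
\medskip

Every entry that is ever computed has its index in
\[
\Gamma=\{\nu\in\F:\ \omega_\nu^2\le s,\ \|\nu\|_1\le\ell Rt\}.
\]
This set is of quasi-polynomial size, but it appears only in the analysis. Let $\Phi=(m^{-1/2}T_\nu(\y^i))_{i,\nu}$, and let $\Phi_T$ consist of the columns indexed by $T$.

\begin{theorem}\label{thm:det}
Let $\omega(S)\le s$, and assume the weighted restricted isometry property
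\begin{equation}\label{eq:rip}
\|\Phi_T^*\Phi_T-I\|_{2\to2}\le\delta:=\frac1{48\kappa}\qquad\text{for all }T\subset\Gamma\cup S\text{ with }\omega(T)\le5s .
\end{equation}
Let $v$ be $(\kappa,\ell,\rho)$-saturated, and suppose that
\begin{equation}\label{eq:rho}
\|v[S^c]\|_2+\Big(\frac1m\sum_{i=1}^m\|b^i-v[S](\y^i)\|^2\Big)^{1/2}\le\rho .
\end{equation}
Then the output $z$ of the algorithm satisfies $\omega(\supp z)\le2s$ and
\[
\|v-z\|_2\le2^{-t}\|v\|_2+48\kappa\rho .
\]
\end{theorem}

The proof rests on the fact that each selection captures almost all the mass of $v$ among the candidates.

\begin{lemma}\label{lem:top}
Suppose that $\omega(S)\le s$, that $\|v[S^c]\|_2\le\Delta/2$, and that
\begin{equation}\label{eq:proxy}
\|(g-v)[T]\|_2\le\Delta\qquad\text{for all }T\subset\Gamma\cup S\text{ with }\omega(T)\le2s .
\end{equation}
If $T=\Top(g,C)\subset\Gamma$, then $\|v[C\setminus T]\|_2\le3\Delta$.
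\end{lemma}

\begin{proof}
Put $S'=(S\cap C)\setminus T$. No element of $S$ is discarded in the definition of $\Top$. So if $S'\ne\emptyset$, then $T$ is not the whole list, and $\omega(T)\ge s\ge\omega(S)$. This gives $\omega(T\setminus S)\ge\omega(S')$. The ratios $\|g_\nu\|/\omega_\nu$ on $T$ dominate those on $S'$, and therefore $\|g[S']\|_2\le\|g[T\setminus S]\|_2$. This inequality is trivial if $S'=\emptyset$. Two applications of \eqref{eq:proxy} now give $\|v[S']\|_2\le2\Delta+\|v[S^c]\|_2$. The claim follows since $C\setminus T\subset S'\cup S^c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Consider one iteration. Put $w=v[S]$ and $e=m^{-1/2}(b^i-w(\y^i))_i$, so that
\[
g-w=(I-\Phi^*\Phi)(z-w)+\Phi^*e .
\]
A matrix has the same norm on scalar and on $\Hc$-valued vectors, as one sees by expanding in an orthonormal basis of $\Hc$. If $T\subset\Gamma\cup S$ and $\omega(T)\le2s$, then $T\cup S\cup\supp z$ has weighted cardinality at most $5s$. Hence \eqref{eq:rip} gives
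\[
\|(g-w)[T]\|_2\le\delta\|z-w\|_2+\sqrt2\,\|e\|_2 .
\]
By \eqref{eq:rho}, the hypotheses of Lemma~\ref{lem:top} hold with
\[
\Delta=\delta\|v-z\|_2+2\rho .
\]

Let $E_k=\|v[\Lambda_k^c]\|_2$. This sequence is nonincreasing, and $E_0\le\|v-z\|_2$. By Lemma~\ref{lem:top} and saturation,
\[
\big(E_k^2-E_{k+1}^2\big)^{1/2}=\|v[\Top(g,\partial_\ell\Lambda_k)]\|_2\ge\|v[\partial_\ell\Lambda_k]\|_2-3\Delta\ge\frac{E_k}\kappa-4\Delta .
\]
As long as $E_k>8\kappa\Delta$, we obtain $E_{k+1}^2\le(1-\frac1{4\kappa^2})E_k^2$. Since $e^{-R/(8\kappa^2)}\le e^{-3/2}<1/4$, it follows that
\[
E_R\le\max\{8\kappa\Delta,\ \tfrac14\|v-z\|_2\}.
\]

Finally, let $T=\Top(g,\Lambda_R)$. Lemma~\ref{lem:top} and \eqref{eq:proxy} yield
\begin{equation}\label{eq:last}
\|v-z^+\|_2\le E_R+\|v[\Lambda_R\setminus T]\|_2+\|(v-g)[T]\|_2\le E_R+4\Delta .
\end{equation}
Thus $\|v-z^+\|_2\le\frac14\|v-z\|_2+12\kappa\Delta=\frac12\|v-z\|_2+24\kappa\rho$. The theorem follows by induction.
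\end{proof}

\begin{remark}
The sequence $g$ enters only through \eqref{eq:proxy}. Rounding errors in its entries can therefore be added to $\Delta$, and they do not accumulate over the iterations.
\end{remark}

\section{Recovery from random snapshots}\label{sec:practice}

From now on the points are drawn independently from $\eta$. We use the following result of Rauhut and Ward.

\begin{theorem}[{\cite[Theorem 5.2]{RW}}]\label{thm:RW}
Consider an orthonormal system of $N$ functions, with weights at least as large as their uniform norms. Let $s\ge2$ and $\delta,\gamma\in(0,1)$. Draw
\[
m\ge C\delta^{-2}s\max\{\log^3(s)\log N,\ \log(1/\gamma)\}
\]
points independently from the orthogonalization measure. Then, with probability at least $1-\gamma$, the normalized sampling matrix satisfies $\|\Phi_T^*\Phi_T-I\|_{2\to2}\le\delta$ whenever $\omega(T)\le s$.
\end{theorem}

\subsection{The full solution}

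We assume that the snapshots are given by their coordinates in an orthonormal basis of their span. Computing these takes $O(m^2)$ vector operations in $\X$, once, and is not included in the operation counts.

\begin{theorem}\label{thm:full}
There are universal constants $C_0,C$ with the following property. Let Assumption~\ref{ass} hold, let $s\ge2$, $t\ge1$, $\gamma\in(0,1)$, and let
\begin{equation}\label{eq:m}
m\ge C_0\kappa^2s\big(\log^4(s)\log(2\kappa dt)+\log(2/\gamma)\big).
\end{equation}
Fix any set $S$ with $\omega(S)\le s$. With probability at least $1-\gamma$, the following holds for all $\varepsilon\ge0$ and all data with $\frac1m\sum_i\|b^i-u(\y^i)\|^2\le\varepsilon^2$. The output $\widetilde u$ of the algorithm satisfies
\begin{equation}\label{eq:bound}
\|u-\widetilde u\|_2+\frac{\|u-\widetilde u\|_\infty}{\sqrt s}\le C\big(\kappa E+2^{-t}\|u\|_2\big),\qquad E=\|u[S^c]\|_2+\frac{\|u[S^c]\|_\infty}{\sqrt s}+\varepsilon .
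\end{equation}
The algorithm uses $O(t\,d^\ell m^3)$ operations. It knows neither $S$ nor $\varepsilon$.
\end{theorem}

By \eqref{eq:stechkin} we can choose $S$ with $E\le2s^{1/2-1/p}\|u\|_{p,\omega}+\varepsilon$. Larger weights only increase $\|u\|_{p,\omega}$. So for fixed $\kappa$ and large $t$, \eqref{eq:bound} gives the error bounds of \cite[Theorem 5.1]{Bou} for any of the anisotropic weights used there, without these weights being supplied.

\begin{proof}
An index in $\Gamma$ has at most $\log_2s$ nonzero entries. Hence $|\Gamma\cup S|\le(1+d\ell Rt)^{\log_2s}+s$. By Theorem~\ref{thm:RW} and \eqref{eq:m}, property \eqref{eq:rip} holds with probability at least $1-\gamma/2$.

The variables $Z_i=\|u[S^c](\y^i)\|^2$ are independent, lie in $[0,M]$ with $M=\|u[S^c]\|_\infty^2$, and have mean $\|u[S^c]\|_2^2$. If $M>0$, convexity gives $\E e^{Z_i/M}\le e^{2\E Z_i/M}$. By Markov's inequality,
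\[
\sum_iZ_i\le2m\|u[S^c]\|_2^2+M\log(2/\gamma)
\]
with probability at least $1-\gamma/2$. Since $m\ge s\log(2/\gamma)$, condition \eqref{eq:rho} then holds for $v=u$ with $\rho=3E$. Proposition~\ref{prop:sat} and Theorem~\ref{thm:det} give the $L^2$ bound. The uniform bound follows from \eqref{eq:nikolskii}:
\begin{equation}\label{eq:unif}
\|u-\widetilde u\|_\infty\le\|u[S^c]\|_\infty+\sqrt{3s}\,\|u[S]-\widetilde u\|_2 .
\end{equation}

It remains to count operations. Suppose that the data have $h$ coordinates. Tabulating the univariate polynomials at the sample points costs $O(dmRt)$. In each iteration $|\Lambda_R|\le1+2s(R+1)$, so $O(\kappa^2sd^\ell)$ indices are examined. The residuals cost $O(sm(h+\log s))$, and each entry $g_\nu$ then costs $O(m(h+\log s))$. Maintaining and sorting the candidate lists over the $R$ rounds costs $O(\kappa^2\log(s)\log(2\kappa sd))=O(m)$ per index. As $\kappa^2s=O(m)$, the total is
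\begin{equation}\label{eq:cost}
O\big(t\,d^\ell m^2(h+\log s)\big).
\end{equation}
Here $h\le m$.
\end{proof}

\subsection{A quantity of interest with a few random functionals}

Saturation concerns only the norms of the blocks, so it survives a random projection. Let $\Pi x=r^{-1/2}(W_1x,\dots,W_rx)$, where the $W_k$ are independent standard Gaussian functionals on $\X$. In infinite dimensions these are isonormal processes, which we evaluate only on countably many vectors.

\begin{theorem}\label{thm:sketch}
In the setting of Theorem~\ref{thm:full}, assume \eqref{eq:m} with $6\kappa$ in place of $\kappa$. Let $\|G\|_{\X'}\le1$ and $r=\lceil4\log((2s+2)/\gamma)\rceil$, and let $\Pi$ be independent of the points and the snapshots. Run the algorithm with parameter $6\kappa$ on the data $(Gb^i,\Pi b^i)\in\R^{1+r}$, and let $\widetilde g$ be the first component of the output. Then, with probability at least $1-2\gamma$,
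\[
\|Gu-\widetilde g\|_2+\frac{\|Gu-\widetilde g\|_\infty}{\sqrt s}\le C\big(\kappa E+2^{-t}\|u\|_2\big).
\]
The cost is $O(t\,r\,d^\ell m^2)$ operations.
\end{theorem}

\begin{proof}
For a unit vector $x$, the variable $r\|\Pi x\|^2$ is $\chi^2$ with $r$ degrees of freedom. Hence
\[
\mathbb P(\|\Pi x\|<\tfrac12)\le(e^{3/4}/4)^{r/2}\le e^{-r/4},\qquad \E e^{r\|\Pi x\|^2/4}=2^{r/2}.
\]
By the inequalities of Jensen and Markov, any square-summable family $(x_i)$ therefore satisfies $\sum\|\Pi x_i\|^2\le4\sum\|x_i\|^2$, except with probability $2^{r/2}e^{-r}\le e^{-r/4}$.

Condition on points and snapshots for which the two events in the proof of Theorem~\ref{thm:full} hold. Apply both estimates to each $u_\nu$ with $\nu\in S$. Apply the second one also to the families $(u_\nu)_{\nu\notin S}$ and $(b^i-u[S](\y^i))_i$. Put $v_\nu=(Gu_\nu,\Pi u_\nu)$. Except with probability $\gamma$, we have
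\[
\tfrac12\|u_\nu\|\le\|v_\nu\|\le3\|u_\nu\|\quad(\nu\in S),\qquad \|v[S^c]\|_2\le3\|u[S^c]\|_2\le 3E,
\]
and \eqref{eq:rho} holds for $v$ and the compressed data with $\rho=9E$. For finite $\Lambda\ni0$, Proposition~\ref{prop:sat} gives
\[
\|v[\Lambda^c]\|_2\le3\|u[\Lambda^c]\|_2+3E\le3\kappa\|u[\partial_\ell\Lambda]\|_2+3E\le3\kappa\big(2\|v[\partial_\ell\Lambda]\|_2+E\big)+3E .
\]
So $v$ is $(6\kappa,\ell,9E)$-saturated, and $\|v\|_2\le3\|u\|_2$. Theorem~\ref{thm:det} gives the $L^2$ bound. The uniform bound follows as in \eqref{eq:unif}, applied to $Gu$. The cost is \eqref{eq:cost} with $h=r+1$.
\end{proof}

\subsection{Compressible operator families}

\begin{corollary}\label{cor:rate}
Let $p,\theta\in(0,1)$ and $B>0$. Suppose that $\sum_j\beta_j\le\theta$, $\sum_j\beta_j^p\le B$ and $\|A_0^{-1}f\|\le1$. Then parts (i) and (ii) of Theorem~\ref{thm:intro} hold, with constants depending only on $p,\theta,B$. Moreover, the uniform errors are $O(s^{1-1/p})$, where $s=\max\{2,\varepsilon^{-2p/(2-p)}\}$.
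\end{corollary}

\begin{proof}
By Section~\ref{sec:examples} we may take $\ell=1$ and $\kappa=(1+\theta)/(1-\theta)$. Lemma~\ref{lem:sum} bounds $\|u\|_{p,\omega}$ independently of $d$. By \eqref{eq:stechkin}, some $S$ has $E=O(s^{1/2-1/p}+\varepsilon)=O(\varepsilon)$. Apply Theorems~\ref{thm:full} and~\ref{thm:sketch} with $t=\lceil\log_2(1/\varepsilon)\rceil$ and $\gamma=1/200$.
\end{proof}

Countably many parameters are covered by choosing $d$ with $\sum_{j>d}\beta_j\le\varepsilon$. The remaining parameters then change each snapshot by $O(\varepsilon)$.

\begin{remark}[Exhaustive search]\label{rmk:brute}
Under the same hypotheses, $v=Gu$ can be recovered from its own samples at a higher cost. By the Neumann series, $v$ is within $\varepsilon$ of a polynomial of total degree $D=O(\log(1/\varepsilon))$. Replace step (2) by $\Lambda_R=\{\nu:\|\nu\|_1\le D\}$, and replace $\ell Rt$ by $D$ in the definition of $\Gamma$. Then $E_R\le\varepsilon$ without any saturation, and \eqref{eq:last} leads to the error $O(\varepsilon)$. The cost is $(2d)^{O(\log(1/\varepsilon))}$.
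\end{remark}

\section{Lower bounds: a quantity of interest on its own}\label{sec:lower}

We now show that the exponent in Remark~\ref{rmk:brute} cannot be substantially reduced, even for the simplest elliptic equation. Consider
\begin{equation}\label{eq:ode}
-\Big(\big(1+\textstyle\sum_{j\le d}y_j\psi_j\big)u'\Big)'=f\quad\text{on }(0,1),\qquad u(0)=u(1)=0,
\end{equation}
in $\X=H_0^1(0,1)$ with norm $\|u'\|_{L^2}$. Fix $p\in(0,1)$. Let $\mathcal G_d$ be the set of functions $g(\y)=u(\frac12;\y)$ that arise from
\[
\sum_j\|\psi_j\|_\infty\le\tfrac12,\qquad\sum_j\|\psi_j\|_\infty^p\le1,\qquad\|f\|_{H^{-1}}\le1 .
\]
These problems satisfy the hypotheses of Theorem~\ref{thm:intro}.

\subsection{Main result: a reduction from learning with errors}

\begin{definition}
Fix $a\in\N$. For $L\in\N$ put $d=2^L$ and $\varepsilon=1/d$. A \emph{learner with cost $W=W(L)$} is a randomized algorithm with the following property. Let $g\in\mathcal G_d$, and let $(\y^i,b^i)$, $i\le m\le W$, be i.i.d.\ pairs with $\y^i\sim\eta$ and $|b^i-g(\y^i)|\le\varepsilon$. From these pairs the algorithm produces, in time $W$, a function $\widetilde g$ that can be evaluated in time $W$, and $\|g-\widetilde g\|_2\le L^a\varepsilon$ with probability at least $2/3$.
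\end{definition}

The function $\widetilde g$ need not be a polynomial. Algorithms in this section are Turing machines, and real inputs and random variables are available to any requested number of digits.

Let $\T=\R/\Z$, identified with $[0,1)$. The decision problem $\mathrm{LWE}(n,q,\alpha)$ of Regev \cite{Reg} asks to distinguish independent samples
\[
\big(\mathbf a_i,\ \langle\mathbf a_i,\mathbf c\rangle/q+e_i\bmod1\big),\qquad \mathbf a_i\text{ uniform in }\Z_q^n,\quad e_i\sim\mathcal N(0,\alpha^2),
\]
with a common uniform secret $\mathbf c\in\Z_q^n$, from uniform samples on $\Z_q^n\times\T$. For prime $q\ge n/\alpha$ of polynomial size, it is at least as hard as approximating worst-case lattice problems within polynomial factors, under quantum reductions \cite{Reg}. The best known algorithms in this range take time $2^{\Theta(n)}$.

\begin{theorem}\label{thm:hard}
Let $1\le\lambda<2$, and suppose that there is a learner with cost $W\le2^{L^\lambda}$ for all large $L$. Then for every polynomially bounded $q=q(n)$ and all large $n$, the problem $\mathrm{LWE}(n,q,n^{-a-3})$ can be solved with advantage $2^{-n^{1/2+o(1)}}$ in time $2^{n^{\lambda/2+o(1)}}$.
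\end{theorem}

In particular, a learner whose cost is polynomial in $d$ and $1/\varepsilon$ would solve LWE in time $2^{n^{1/2+o(1)}}$. The proof needs an instance of \eqref{eq:ode} whose output is nearly periodic, and a way of turning uniform phases into Chebyshev points.

\subsection{A diffusion problem with a periodic output}

\begin{lemma}\label{lem:ode}
There is $c=c(p)$ with the following property. For every integer $K\ge2$ and every $0<\delta\le K^{-cK}$, there are $\psi$ with $\|\psi\|_\infty=\frac14K^{-1/p}$ and $f$ with $\|f\|_{H^{-1}}\le1$ such that the solution $u_\zeta\in H_0^1(0,1)$ of $-((1+\zeta\psi)u_\zeta')'=f$ satisfies
\[
|u_\zeta(\tfrac12)-\delta\cos(2\pi\zeta)|\le\delta e^{-K}\qquad\text{for }|\zeta|\le K .
\]
\end{lemma}

\begin{proof}
Put $\beta=\frac14K^{-1/p}$, so that $\beta K\le1/4$. Let $P(w)=\sum_jP_jw^j$ be a real polynomial, to be chosen below. On $(0,\frac12)$ put
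\[
\psi(x)=-\beta\cos(2\pi x),\qquad F(x)=\sum_jP_j\cos(2\pi jx),
\]
and let both functions vanish on $(\frac12,1)$. Define $\langle f,v\rangle=\int_0^1Fv'$, so that $\|f\|_{H^{-1}}\le\sum_j|P_j|$.

For $|\zeta|\le K$ write $\beta\zeta=2w/(1+w^2)$ with $|w|\le\beta K$. The Fourier series of the Poisson kernel gives
\[
\int_0^{1/2}\frac{\cos(2\pi jx)}{1+\zeta\psi(x)}\,\mathrm dx=\frac{1+w^2}{2(1-w^2)}\,w^j,\qquad\text{and hence}\qquad\int_0^1\frac{\mathrm dx}{1+\zeta\psi(x)}=\frac1{1-w^2}.
\]
The equation says that $(1+\zeta\psi)u_\zeta'=F-c_\zeta$ for a constant $c_\zeta$. The condition $\int_0^1u_\zeta'=0$ gives $c_\zeta=\frac12(1+w^2)P(w)$. On $(\frac12,1)$ we have $u_\zeta'=-c_\zeta$, and therefore
\begin{equation}\label{eq:value}
u_\zeta(\tfrac12)=\tfrac14(1+w^2)P(w).
\end{equation}

The right-hand side would equal $\cos(2\pi\zeta)$ if $P$ were the function
\[
\varphi(w)=\frac4{1+w^2}\cos\Big(\frac{4\pi w}{\beta(1+w^2)}\Big).
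\]
On the complex disc $|w|\le2\beta K\le1/2$ we have $|1+w^2|\ge3/4$, so $|\varphi|\le6e^{34K}$ there. The Taylor coefficients thus satisfy $|\varphi_j|\le6e^{34K}(2\beta K)^{-j}$. Take $P=\delta\sum_{j\le60K}\varphi_jw^j$. For $|w|\le\beta K$,
\[
|P(w)-\delta\varphi(w)|\le6\delta e^{34K}2^{-60K}\le\delta e^{-K}.
\]
Together with \eqref{eq:value}, this proves the error bound. Finally,
\[
\sum_j|P_j|\le12\,\delta\, e^{34K}\big(2K^{1/p-1}\big)^{60K}\le\delta K^{cK}\le1
\]
for a suitable $c(p)$.
\end{proof}

\subsection{From uniform phases to Chebyshev points}

Let $\eta_h$ be the Chebyshev measure on $[-1,1]^h$. For $Y\in[-1,1]^h$, let $\sigma(Y)\in[0,1)$ be the fractional part of $Y_1+\dots+Y_h$.

\begin{lemma}\label{lem:phase}
Let $h\ge4$ and $M\in\N$.
\begin{enumerate}
\item[(a)] If $Y\sim\eta_h$, the distribution function $H$ of $\sigma(Y)$ is continuous, and $|H(x)-x|\le2^{-h}$ on $[0,1]$.
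\item[(b)] Given $x\in[0,1)$, draw $M$ independent vectors from $\eta_h$ and order them by increasing $\sigma$. Let $Y(x)$ be the one of rank $\lfloor Mx\rfloor+1$. If $x$ is uniform, then $Y(x)\sim\eta_h$ exactly. For every $x$ and every $\tau>0$,
\[
\mathbb P\big(|\sigma(Y(x))-x|>2^{-h}+\tau+1/M\big)\le2e^{-2M\tau^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The $j$th Fourier coefficient of the law of $\sigma(Y)$ is $J_0(2\pi j)^h$. The classical bound $|J_0(x)|\le\sqrt{2/(\pi x)}$ \cite[Theorem 7.31.2]{Sze} shows that its modulus is at most $\pi^{-h}j^{-2}$ for $j\ne0$. So the law has a density, which differs from $1$ by at most $\pi^{2-h}/3\le2^{-h}$. This proves (a).

If $x$ is uniform, then so is the rank, and it is independent of the $M$ vectors. Hence $Y(x)$ is a uniformly chosen one of them, and it has law $\eta_h$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, the empirical distribution function of the $M$ phases is uniformly within $\tau$ of $H$, except with probability $2e^{-2M\tau^2}$. Its value at $\sigma(Y(x))$ is almost surely within $1/M$ of $x$. Now apply (a).
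\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\subsubsection{The hard instances}\label{sec:instances}
Let $n$ be large, and put
\begin{gather*}
k=\lceil\sqrt n\,\rceil,\qquad h=\lceil(a+2)\log_2n\rceil,\qquad K=hk,\qquad M=n^{2a+5},\qquad\alpha=n^{-a-3},\\
L=\lceil\sqrt n\log^3n\rceil,\qquad d=2^L,\qquad D=\lfloor d/h\rfloor,\qquad\varepsilon=1/d,\qquad\delta=100L^a\varepsilon .
\end{gather*}
Since $K\log K=O(\sqrt n\log^2n)$ and $L\le n$, we have
\begin{equation}\label{eq:params}
\delta\le K^{-cK},\qquad\varepsilon\ge\frac\delta{100n^a},\qquad\binom Dk\ge(D/k)^k\ge d^{k/2}\ge4^nq^n .
\end{equation}
Split $\y$ into $D$ groups $Y^1,\dots,Y^D$ of $h$ coordinates each, with fewer than $h$ coordinates left over. Take $\psi$ and $f$ from Lemma~\ref{lem:ode}. For a $k$-element set $J\subset\{1,\dots,D\}$, put $\psi_i=\psi$ for the $K$ coordinates in the groups $j\in J$, and $\psi_i=0$ otherwise. The resulting QoI $g_J$ belongs to $\mathcal G_d$, and
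\begin{equation}\label{eq:gJ}
\Big|g_J(\y)-\delta\cos\Big(2\pi\sum_{j\in J}\sigma(Y^j)\Big)\Big|\le\delta e^{-K}\qquad(\y\in\U).
\end{equation}

\subsubsection{A test built from the learner}
The test receives a matrix with $m+1$ rows $(x_0,x_1,\dots,x_D)\in\T^{D+1}$. It converts each row into a pair $(\y,b)$, using fresh randomness. The groups are $Y^j=Y(x_j)$ as in Lemma~\ref{lem:phase}, the leftover coordinates are independent Chebyshev variables, and $b=\delta\cos(2\pi x_0)$. The test runs the learner on the first $m$ pairs and accepts if
\[
|\widetilde g(\y^{m+1})-b^{m+1}|\le\delta/10 .
\]
It rejects if the learner exceeds its time bound.

Suppose first that the matrix is uniform. Then $b^{m+1}/\delta$ has the Chebyshev law and is independent of the prediction. The test accepts with probability at most $\arccos(0.8)/\pi<0.25$.

Next let $\mathbf P_J$ be the law of a matrix with independent rows in which $x_1,\dots,x_D$ are independent and uniform, and
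\[
x_0=\sum_{j\in J}x_j+e\bmod1,\qquad e\sim\mathcal N\big(0,(k+1)^2\alpha^2\big)\text{ independent of }x_1,\dots,x_D .
\]
The pairs $(\y^i,b^i)$ are then i.i.d., and $\y^i\sim\eta$. Apply Lemma~\ref{lem:phase} with $\tau=n^{-a-2}$ and the Gaussian tail bound. Except with probability $2ke^{-2n}+2e^{-n}$, a given row satisfies
\[
|\sigma(Y^j)-x_j|\le3n^{-a-2}\quad(j\in J),\qquad|e|\le(k+1)\alpha\sqrt{2n}\le2n^{-a-2}.
\]
By \eqref{eq:gJ} and \eqref{eq:params}, for such a row
\[
|b-g_J(\y)|\le\delta\big(2\pi(3k+2)n^{-a-2}+e^{-K}\big)\le\varepsilon .
\]
Replacing $b$ by $g_J(\y)$ in the exceptional rows gives an admissible input for the learner. Since $m\le2^{L^\lambda}=2^{o(n)}$, the probability that any row is changed is $o(1)$, uniformly in $J$.

On the admissible input, $\|g_J-\widetilde g\|_2\le\delta/100$ with probability at least $2/3$. In that event, Markov's inequality gives $|g_J-\widetilde g|\le\delta/20$ at $\y^{m+1}$ with probability at least $24/25$. So under $\mathbf P_J$ the test accepts with probability at least $0.64-o(1)\ge0.6$.

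\subsubsection{From the test to LWE}
Let $\mathbf U_N$ be the uniform law on $\T^{(m+1)\times N}$. Let $\mathbf L_N(\alpha)$ be the law of the matrix with entries $\langle\mathbf a_i,\mathbf c_j\rangle/q+e_{ij}\bmod1$. Here all $\mathbf a_i,\mathbf c_j$ are uniform, $e_{ij}\sim\mathcal N(0,\alpha^2)$, and all these variables are independent.

Put $\alpha'=\sqrt{k+1}\,\alpha$, and define a random map $\Psi$ as follows. Draw one uniformly random $k$-element set $J$, and let
\[
B_J(x_1,\dots,x_D)=\Big(\sum_{j\in J}x_j,\ x_1,\dots,x_D\Big).
\]
Replace each row $x$ by $B_Jx+\xi\bmod1$, where $\xi$ is a fresh centered Gaussian vector with covariance $\alpha'^2I-\alpha^2B_JB_J^{\mathsf T}$. This is well defined, because $B_J$ is an integer matrix with $\|B_J\|^2=k+1$.

If the input has law $\mathbf U_D$, then the last $D$ entries of an output row are uniform and independent of $\xi$. The first entry differs from their sum over $J$ by $\langle\chi,\xi\rangle$, where $\chi=(1,-\mathbf 1_J)$. Since $B_J^{\mathsf T}\chi=0$, this variable has variance $(k+1)\alpha'^2$. Hence $\Psi(\mathbf U_D)$ is the mixture of the laws $\mathbf P_J$.

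If the input has law $\mathbf L_D(\alpha)$, then the total noise in an output row has covariance $\alpha'^2I$, whatever $J$ is. The output is thus generated like $\mathbf L_{D+1}(\alpha')$, except that its first secret is $\mathbf c_0=\sum_{j\in J}\mathbf c_j$. For $J\ne J'$ the two corresponding sums agree with probability $q^{-n}$. By the leftover hash lemma \cite{HILL}, the law of $(\mathbf c_0,\dots,\mathbf c_D)$ is within total variation distance
\[
\frac12\Big(q^n\Big/\binom Dk\Big)^{1/2}\le2^{-n}
\]
of uniform. Therefore $\Psi(\mathbf L_D(\alpha))$ is within $2^{-n}$ of $\mathbf L_{D+1}(\alpha')$.

Along the chain
\[
\Psi(\mathbf U_D),\qquad\Psi(\mathbf L_D(\alpha)),\qquad\mathbf L_{D+1}(\alpha'),\qquad\mathbf U_{D+1},
\]
the acceptance probability of the test drops by at least $0.35$. The first and last steps together account for at least $1/3$. Subdivide these two steps by changing one column at a time. This gives $2D+1\le d$ pairs of consecutive laws.

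Each pair can be simulated from one LWE challenge with $m+1$ samples. Place the challenge values in the column that changes. Generate the other LWE columns from the same $\mathbf a_i$ with fresh secrets and errors, and generate the uniform columns directly. In the first step, apply $\Psi$. In the last step, add independent $\mathcal N(0,\alpha'^2-\alpha^2)$ noise to all entries.

The distinguisher picks one of the pairs at random and runs the test. It reports acceptance as ``uniform'' in the first step and as ``LWE'' in the last. The differences telescope, so its advantage is at least $1/(3d)=2^{-n^{1/2+o(1)}}$. Its running time is polynomial in $W$, $d$ and $n$, hence at most $2^{n^{\lambda/2+o(1)}}$. \qed

\begin{remark}
In the hard instances $u(x;\y)=2(1-x)g_J(\y)$ for $x\ge\frac12$, so observing the solution on half of the domain does not help. Also, each $g\in\mathcal G_d$ extends holomorphically, with a uniform bound, to the set where $\sum_j\|\psi_j\|_\infty\operatorname{dist}(z_j,[-1,1])\le1/4$. Holomorphy alone therefore cannot replace saturation in Theorem~\ref{thm:full}, unless LWE is easy in the sense above.
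\end{remark}

\subsection{An unconditional bound}

A \emph{statistical query learner} \cite{Kea} does not see individual pairs. It adaptively chooses functions $\phi:\U\times\R\to[-1,1]$ and receives $\E\phi(\y,b)$ up to an arbitrary error of size at most $\tau$. This models methods that use the data only through averages, such as correlations with a residual or gradients of an empirical loss. The accuracy requirement is the same as before. The next proof follows the argument for parities in \cite{BFJKMR}.

\begin{proposition}
For infinitely many $L$, every statistical query learner that makes $N$ queries of tolerance $\tau$ satisfies $N/\tau^2\ge d^{\,c'L/\log^3L}$, where $c'>0$ is universal.
\end{proposition}

\begin{proof}
Use the parameters of Section~\ref{sec:instances}, and put $Q=n^{a+2}$. By Lemma~\ref{lem:phase}(a), the variables $x_j=\lfloor QH(\sigma(Y^j))\rfloor/Q$ are independent and uniform on $Q^{-1}\Z/\Z$, and $|x_j-\sigma(Y^j)|\le2/Q$. By \eqref{eq:gJ} and \eqref{eq:params}, the label $b_J=\delta\cos(2\pi\sum_{j\in J}x_j)$ is within $\varepsilon$ of $g_J(\y)$.

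Let $x_0$ be another independent uniform variable on the same group, and put $b_0=\delta\cos(2\pi x_0)$. Then
\[
\E\phi(\y,b_J)-\E\phi(\y,b_0)=\E\big[\phi(\y,b_0)\chi_J\big],\qquad\chi_J=\sum_{l=1}^{Q-1}e^{2\pi\mathrm il(x_0-\sum_{j\in J}x_j)} .
\]
The $\chi_J$ are orthogonal and have squared norm $Q-1$. By Bessel's inequality, $\E\phi(\y,b_0)$ is a valid answer for all but at most $Q/\tau^2$ sets $J$. Give this answer whenever it is valid.

For fixed random choices of the learner, its output is then the same for all but at most $NQ/\tau^2$ sets $J$. That output is within $\delta/100$ of at most one $g_J$, because $\|b_J-b_{J'}\|_2=\delta$ for $J\ne J'$. Averaging over $J$ gives $\frac23\binom Dk\le NQ/\tau^2+1$. By \eqref{eq:params}, $N/\tau^2\ge d^{k/3}$ for large $n$. Finally, $k\ge(L-1)/(2\log L)^3$.
\end{proof}

\section{Final remarks}

The lower bounds concern the setting of \cite{RS,Bou}: independent random points, and data whose errors are comparable to the target accuracy, here up to any fixed power of $\log(1/\varepsilon)$. They say nothing about exact data or specially designed points. They are also worst-case statements, and Theorem~\ref{thm:det} applies directly to any QoI that happens to be saturated. It would be useful to know which outputs of physical interest have this property.

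On the algorithmic side, we have not tried to optimize the logarithmic factors, which come from Theorem~\ref{thm:RW}. Two structural questions remain open. The first is whether the factor $d^2$ for indefinite problems can be reduced to $d$. The second is whether nonlinear equations, or coefficients of the form $\exp(\sum_jy_j\psi_j)$, satisfy a substitute for Proposition~\ref{prop:sat} that still permits a search in polynomial time.

\appendix
\section{Weighted summability}\label{app}

The two arguments below are adapted from \cite{RW} and from \cite{CDS,RS}. We include them to show that the constants depend neither on $d$ nor on the order of the parameters.

\subsection{Proof of \eqref{eq:stechkin}}
Assume $0<\|v\|_{p,\omega}<\infty$. Put $\tau=s^{-1/p}\|v\|_{p,\omega}$ and $S=\{\nu:\|v_\nu\|>\tau\omega_\nu\}$. Then $\omega(S)\le\tau^{-p}\|v\|_{p,\omega}^p=s$. For $q\in\{1,2\}$,
\[
\sum_{\nu\notin S}\omega_\nu^{2-q}\|v_\nu\|^q\le\tau^{q-p}\|v\|_{p,\omega}^p=s^{1-q/p}\|v\|_{p,\omega}^q .
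\]
The case $q=2$ is the $L^2$ bound. The case $q=1$ gives the uniform bound by \eqref{eq:nikolskii}.

\subsection{A bound independent of the dimension}

\begin{lemma}\label{lem:sum}
Under the hypotheses of Corollary~\ref{cor:rate}, $\|u\|_{p,\omega}\le C(p,\theta,B)$.
\end{lemma}

\begin{proof}
We may drop the parameters with $\beta_j=0$. The Neumann series gives $u(\y)=\sum_\nu t_\nu\y^\nu$ with $\|t_\nu\|\le\frac{|\nu|!}{\nu!}\beta^\nu$, where $|\nu|=\|\nu\|_1$. For $n\ge1$, the monomial $y^n$ has at most $n$ nonzero Chebyshev coefficients, each of modulus at most one. By the $p$-triangle inequality,
\[
\|u\|_{p,\omega}^p\le\sum_\nu\Big(\frac{|\nu|!}{\nu!}\beta^\nu\Big)^p\prod_{j:\nu_j\ne0}2\nu_j .
\]
Choose $\lambda>1$ and $\tau>0$ with $\theta':=\lambda\theta+\tau B<1$. Put $c_j=\lambda\beta_j+\tau\beta_j^p$ and $x_j=(\beta_j/c_j)^{p/(1-p)}$. Then
\[
\sum_jc_j\le\theta',\qquad x_j\le\lambda^{-p/(1-p)}<1,\qquad\sum_jx_j\le\tau^{-p/(1-p)}B .
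\]
H\"older's inequality gives
\[
\|u\|_{p,\omega}^p\le\Big(\sum_\nu\frac{|\nu|!}{\nu!}c^\nu\Big)^p\ \prod_j\Big(1+\sum_{n\ge1}(2n)^{1/(1-p)}x_j^n\Big)^{1-p}.
\]
The first factor is at most $(1-\theta')^{-p}$ by the multinomial theorem. The second is at most $\exp\big(C(p,\lambda)\sum_jx_j\big)$.
\end{proof}

\end{document}
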